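# The Computational Limit of Sparse Linear Bandits: PopArt Is Optimal in Polynomial Time, Even on Statistically Easy Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse linear bandit, the mean reward of an arm is a linear function of $s$ of its $d$ features. The PopArt algorithm (Jang et al., 2022) is efficient and has regret $\tilde O((sH_*n)^{2/3})$ over $n$ rounds, where $H_*$ is the value of a convex design problem on the arm set. Many arm sets permit lower regret, so one would like an efficient algorithm that attains whatever its arm set permits. We prove that none exists unless NP = RP. We construct sets of $O(d)$ arms whose minimax regret is $\tilde O(s\sqrt n)$, however large $H_*$ is. On this class, every polynomial-time learner has worst-case regret $\tilde\Omega(\min\{n,(sH_*n)^{2/3}\})$ in the data-poor regime, which matches PopArt in $s$, $H_*$ and $n$. We prove a corresponding result for experimental design, and show that no efficiently computable constant characterizes the minimax regret. Under stronger standard assumptions, the gap survives unlimited preprocessing of the arm set, and closing it takes time $d^{\Omega(s)}$.

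## 1 Introduction

Decision problems in recommendation, medicine and the experimental sciences often describe each option by more features than there are trials to spend. The usual remedy is to assume that few features matter. Sparse linear bandits model this situation: a learner pulls arms from a known set $\mathcal A\subset[-1,1]^d$ for $n$ rounds, and the mean rewards are linear in an unknown $s$-sparse vector.

Sparsity alone does not remove the dimension, since the worst arm sets force regret of order $\sqrt{sdn}$ [1, 16]. Hao et al. [10] obtained dimension-free regret of order $n^{2/3}$ for arm sets with a well-conditioned design. Jang et al. [12] introduced the PopArt estimator and its design constant $H_*$, and improved the bound to $\tilde O((sH_*n)^{2/3})$. They also proved it tight on one family of arm sets.

On other arm sets the bound is loose. The hypercube, for example, admits regret $\tilde O(s\sqrt n)$ [15]. Both [10] and [12] close by asking whether their constant is the right description of an arm set. Since both aim at efficient algorithms for generic arm sets, the underlying question is this: *can an efficient learner improve on PopArt whenever an improvement is statistically possible?*

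| | Regret | Learners | Arm sets | Assumption |
|---|---|---|---|---|
| Jang et al. [12] | $\tilde O((sH_*n)^{2/3})$ | polynomial time | all spanning sets | none |
| Jang et al. [12] | $\Omega((sH_*n)^{2/3})$ | all | a statistically hard family | none |
| Theorem 1 | $\tilde O(s\sqrt n)$ | time $d^s\,\mathrm{poly}(d,n)$ | Section 3 | none |
| Theorem 2 | $\tilde\Omega((sH_*n)^{2/3})$ | polynomial time | as in Theorem 1 | NP ≠ RP |
| Theorem 3 | $\tilde\Omega((sH_*n)^{2/3})$ | polynomial time after preprocessing | as in Theorem 1 | UP ⊄ P/poly |
| Theorem 4 | $\tilde\Omega((sn)^{2/3})$ | time $d^{cs}$, fixed $s$ | as in Theorem 1 | randomized ETH |

*Table 1: Regret in the data-poor regime. All bounds are capped at order $n$.*

We answer the question negatively and determine the price of efficiency up to logarithms.

**First** (Sections 3 and 4), we turn Boolean constraint systems into explicitly listed arm sets with a prescribed $H_*$. Their minimax regret over *all* $s$-sparse parameters is $\tilde O(s\sqrt n)$.

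**Second** (Section 5), we show that PopArt's bound is the best polynomial-time guarantee even on these sets. In particular, computation changes the regret exponent from $1/2$ to $2/3$. This already happens when $H_*=O(\sqrt{\log d})$, where sparse regression is easy and the best arm for a known parameter is found by scanning the list.

**Third** (Section 5), we extend the lower bound to experimental design, to learners with preprocessing, to constant sparsity, and to computing the minimax regret itself.

Appendix A discusses related work and the origin of the ideas we use.

## 2 Problem Definition and Preliminaries

**Sparse linear bandits.** The learner receives a finite list of arms $\mathcal A\subset[-1,1]^d$, together with $s$ and $n$. In round $t$ it pulls $A_t$ and observes $r_t=\langle A_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim N(0,1)$. The parameter lies in
$$\Theta_s=\{\theta:\|\theta\|_0\le s,\ \max_{a\in\mathcal A}|\langle a,\theta\rangle|\le1\}.$$
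Let $\mathrm{Reg}(n)=\sum_{t\le n}\max_a\langle a-A_t,\theta\rangle$. The minimax regret of $\mathcal A$ is $\mathrm{Reg}^*=\inf\sup_{\theta\in\Theta_s}\mathbb E\,\mathrm{Reg}(n)$, where the infimum is over all learners.

**Experimental design.** A design procedure makes $n$ queries, possibly adaptively, and outputs a prediction $\hat r(a)$ for every arm. Its error is $\max_a|\hat r(a)-\langle a,\theta\rangle|$.

**Geometric constants and PopArt.** For a distribution $\mu$ on $\mathcal A$ let $Q(\mu)=\mathbb E_\mu[aa^\top]$, and put
$$H_*^2=\min_\mu\max_i(Q(\mu)^{-1})_{ii},\qquad \mathcal C_{\min}=\max_\mu\lambda_{\min}(Q(\mu)).$$
We always have $H_*^2\le\mathcal C_{\min}^{-1}$. PopArt efficiently attains error $\tilde O(sH_*/\sqrt n)$ and, with explore-then-commit, regret $\tilde O((sH_*n)^{2/3})$ [12, Theorems 1 and 3]. We also use its $\ell_\infty$ guarantee, which does not need sparsity.

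**Fact 1** ([12, Theorem 1(i)]). *Take $N\gtrsim\log(d/\delta)$ i.i.d. samples $Y=\langle X,\beta\rangle+\eta$ in dimension at most $d$, with $|\langle X,\beta\rangle|\le1$, independent 1-subgaussian noise and known $Q=\mathbb E[XX^\top]$. With probability at least $1-\delta$, PopArt satisfies*
$$\|\hat\beta-\beta\|_\infty^2\lesssim\max_i(Q^{-1})_{ii}\log(d/\delta)/N.$$

**Efficient learners.** A learner is *efficient* if it is a randomized algorithm whose total time is polynomial in its input length and $n$ on every reward sequence. It reads rewards to finite precision. Our reductions sample these bits with total variation error at most $0.01$ per run.

**Complexity assumptions.** Our main assumption is NP ≠ RP. The class UP consists of the NP languages with a verifier that accepts at most one witness per input. The assumption UP ⊄ P/poly holds if, for instance, factoring has no polynomial-size circuits. The randomized exponential time hypothesis (ETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $r$ variables in time $O(2^{\delta r})$.

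**Notation.** Let $L=\lceil\log_2d\rceil$ and $\ell=\log(dn)$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, and $d$ always exceeds a large absolute constant.

## 3 Arm Sets from Constraint Systems

Fix integers $s\ge4$ and $w\ge1$, and put $k=s-1$ and $p=d-1$. For large absolute integers $C_1,C_2$, set
$$K=C_1d,\qquad K_0=C_1sL,\qquad \lambda=\frac1{C_2\lceil\sqrt L\rceil},\qquad B=10^5s^2L.$$
Fix an integer $H\ge4/\lambda$ and let $\kappa=4/(\lambda H)\le1$. Let $q$ be the largest power of two with $qs2^wB\le d$, and assume $q\ge128$.

**Constraint families.** A *system* is a list of fewer than $k/2$ constraints on $\pm1$ variables. Each constraint involves at most $w$ variables and is given by the table of local assignments that it allows.

A *family* $\Psi=(\Psi_1,\dots,\Psi_q)$ consists of $q$ systems and a possibly empty set of *public* variables, each occurring in every system. We say that $\Psi_j$ *accepts* an assignment $x$ of the public variables if $x$ extends to a solution of $\Psi_j$. The family is *unambiguous* if every $x$ is accepted by at most one system.

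**Coordinates.** System $j$ receives a *block* of $k$ *groups*. Each constraint is represented by two groups, one in *layer* 1 and one in *layer* 2. The remaining groups belong to no layer and represent the constraint with no variables and a one-row table.

For each row $\sigma$ in the table of group $g$, the *cell* $(j,g,\sigma)$ receives $B$ coordinates of $[p]$. Cells are disjoint, and some coordinates may be left over. Let $b_j\in\{0,1\}^p$ be the indicator of block $j$.

For $v\in\mathbb R^p$, let $z_{jg}$ be the sum of $v$ over group $g$ of block $j$, and let $z_j=\sum_gz_{jg}=\langle b_j,v\rangle$. For a variable $u$ of that group, let $z^u_{jg}$ be the same sum with cell $(j,g,\sigma)$ weighted by $\sigma_u$.

**Checks.** We use three kinds of linear forms in $v$.

- *Balance:* $z_{jg}-z_j/k$, for every $j$ and $g$.
- *Consistency:* $z^u_{jg}-z^u_{jg'}$, whenever $g,g'$ are consecutive among the groups that contain $u$ in one layer of block $j$.
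- *Public:* $\sum_jz^u_{j,g(j)}$, for each layer and each public $u$. Here $g(j)$ is the first group containing $u$ in that layer of block $j$.

The first two kinds are the *private checks* of block $j$. There are at most $qk(w+1)\le p$ checks in total. Divide them by $4w$ and pad with zero rows to form $D\in\mathbb R^{p\times p}$.

**Lemma 1.** *Let $M\in\{D,\kappa I\}$. Every column of $M$ has $\ell_1$ norm at most 1, and $\|Mv\|_1\le12ws\|Mv\|_\infty$ for every $2s$-sparse $v$.*

**Arms.** Let $Z\in\{\pm1\}^{K\times p}$ have rows $Z_i$. Put $\lambda_i=1$ for $i\le K_0$ and $\lambda_i=\lambda$ otherwise. The *probes* of $M$ are
$$\mathcal P(M)=\{\pm\tfrac12\lambda_iM^\top Z_i:i\in[K]\}\subset[-\tfrac12,\tfrac12]^p.$$
The arm set is $\mathcal A(\Psi,Z)=\mathcal I\cup\mathcal H$, where
$$\mathcal I=\{(a,0):a\in\mathcal P(D)\cup\{\pm b_1,\dots,\pm b_q\}\},\qquad \mathcal H=\{(a,1):a\in\mathcal P(\kappa I)\}.$$
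The arms in $\mathcal H$ identify the whole parameter, but the last coordinate can make them costly. The probes in $\mathcal I$ avoid this cost and reveal only the checks.

We need three properties of $Z$. For $S\subseteq[K]$ let $\chi_S(\xi)=\prod_{i\in S}\xi_i$, and for an array $X=(X_S)_{S\subseteq[K]}$ define
$$\|X\|_\star=\Big(\sum_{S}K^{-|S|}|X_S|^{2L}\Big)^{1/(2L)}.$$
For a cell $\mathsf c$, let $\nu_{\mathsf c}$ be the law of a uniformly chosen column of $Z$ indexed by $\mathsf c$. Let $\nu$ be uniform on $\{\pm1\}^K$, and put $X^{\mathsf c}_S=\int\chi_S\,d(\nu_{\mathsf c}-\nu)$.

**Lemma 2.** *A uniformly random $Z$ is good with probability at least $0.99$, where good means the following.*

- *(Z1) $Z^\top Z\succeq(K/4)I$.*
- *(Z2) For $M\in\{D,\kappa I\}$ and every $s$-sparse $v$, we have $\max_{i\le K_0}|\langle Z_i,Mv\rangle|\ge\|Mv\|_2/2$, and fewer than $K_0$ indices $i\in[K]$ satisfy $|\langle Z_i,Mv\rangle|>\|Mv\|_2/(40\lambda)$.*
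- *(Z3) $\|X^{\mathsf c}\|_\star\le1/(100s)$ for every cell $\mathsf c$.*

**Proposition 1.** *If $Z$ is good, then $\mathcal A(\Psi,Z)$ has $O(d)$ arms and*
$$H/\sqrt L\lesssim H_*\le\mathcal C_{\min}^{-1/2}\le H.$$

*Proof.* There are $4K+2q$ arms. The uniform distribution on $\mathcal H$ has second moment $\mathrm{diag}(\frac{\kappa^2}{4K}\sum_i\lambda_i^2Z_iZ_i^\top,1)$. By (Z1), this is at least $(\kappa\lambda/4)^2I=H^{-2}I$.

For the lower bound, let $\beta=e_i-e_{i'}$ for two coordinates of one cell. It is orthogonal to $\mathcal I$, and $|\langle a,\beta\rangle|\le\kappa$ on $\mathcal H$. For any invertible $Q=Q(\mu)$, Cauchy–Schwarz gives $1\le(Q^{-1})_{ii}\,\beta^\top Q\beta\le(Q^{-1})_{ii}\kappa^2$. ∎

All remaining proofs are in the appendices.

## 4 Square-Root Regret using Exhaustive Search

Suppose that $b_j$ has a large reward. Either block $j$ violates a private check, which the probes detect, or it passes them all. In the second case it uses all but at most one of the $s$ nonzero coordinates, which forces it to encode a solution of $\Psi_j$. Unambiguity then identifies $j$.

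Accordingly, given an estimate $y$ of $Dv$ with accuracy $\zeta$, let $J(y)$ consist of:

- the blocks with a private check whose entry in $y$ exceeds $\zeta$ in absolute value;
- the blocks whose system accepts one of $\pm x^{(1)},\pm x^{(2)}$, where $x^{(i)}$ is the sign vector of the public entries of $y$ in layer $i$.

Write $\theta=(v,\theta_d)$. We treat the two halves of $\mathcal A$ separately, with $M=D$ for $\mathcal I$ and $M=\kappa I$ for $\mathcal H$. Within a half, we name an arm by its first $p$ coordinates $a$ and call $\langle a,v\rangle$ its *advantage*. A *paired pull* plays $a$ and $-a$ and returns half the difference of the rewards, which is an unbiased estimate of the advantage.

**Algorithm 1: Shortlist then commit (one half).** For $\varepsilon=\frac12,\frac14,\dots$, with $\zeta=\varepsilon/(50ws)$:

1. Make $\lceil C\ell^2/\zeta^2\rceil$ paired pulls of $\frac12\lambda_iM^\top Z_i$, each with $i$ uniform in $[K]$. Run PopArt with covariates $\frac12\lambda_iZ_i$ to obtain an estimate $y$ of $Mv$.
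2. Find an $s$-sparse $\hat v$ with $\|y-M\hat v\|_\infty\le\zeta$. Shortlist the probes with $|\langle a,\hat v\rangle|\ge3\varepsilon/4$. If $M=D$, also shortlist $\pm b_j$ for $j\in J(y)$.
3. Estimate each shortlisted advantage from $\lceil C\ell/\varepsilon^2\rceil$ paired pulls.
4. If some estimate is at least $3\varepsilon$, run UCB on the shortlist in all remaining rounds.

Appendix C combines the two halves by an optimistic rule.

**Theorem 1.** *Let $\Psi$ be unambiguous and $Z$ good. Then $\mathcal A(\Psi,Z)$ satisfies:*

*(i) $\mathrm{Reg}^*\lesssim ws\sqrt n\log(dn)$;*

*(ii) some design procedure has error $\lesssim ws\log(dn)/\sqrt n$ with probability at least $0.9$, for every $\theta\in\Theta_s$.*

Neither bound depends on $H$. Given $\Psi$ and $Z$, the procedures run in time $d^s\,\mathrm{poly}(d,n)$ by enumerating supports and table rows.

## 5 Matching lower bound

Call an arm set **easy** for $(s,n,H)$ if it satisfies the conclusions of Proposition 1 and of Theorem 1 with $w=3$. An easy set thus has $O(d)$ arms, $H_*=\tilde\Theta(H)$ and minimax regret $\tilde O(s\sqrt n)$.

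In Theorems 2, 3 and 5, let $s,n,H$ be any integer functions of $d$, computable in time $\mathrm{poly}(d)$, such that for some fixed $\alpha>0$ and all large $d$,
$$d^\alpha\le s\le d^{1/3-\alpha},\qquad d^\alpha\le n\le d^{1/\alpha},\qquad 4/\lambda\le H\le d^{1/\alpha}.$$
Recall that $4/\lambda\asymp\sqrt{\log d}$. Define
$$\mathsf R=\min\Big\{n,\ \Big(\frac{sHn}{L}\Big)^{2/3},\ \sqrt{\frac{dn}{s^3L}}\Big\},\qquad \mathsf E=\min\Big\{1,\ \frac{sH}{L\sqrt n},\ \sqrt{\frac d{s^3Ln}}\Big\}.$$

**Theorem 2.** *Assume NP ≠ RP.*

*(i) For every efficient learner and infinitely many $d$, there are an easy arm set and an $s$-sparse $\theta$ with $\|\theta\|_1\le1$ such that $\mathbb E\,\mathrm{Reg}(n)\ge c\,\mathsf R$.*

*(ii) For every efficient design procedure and infinitely many $d$, there are an easy arm set and such a $\theta$ on which the error is at least $c\,\mathsf E$ with probability greater than $1/5$.*

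When $d\ge s^3nL$, the third terms in $\mathsf R$ and $\mathsf E$ are inactive, and both bounds match PopArt up to logarithms. Two special cases show the size of the gap.

- For $H=4/\lambda$ and $d\ge s^3nL$, the arm sets have $\mathcal C_{\min}\gtrsim1/\log d$. The minimax regret is $\tilde O(s\sqrt n)$, while efficient learners suffer $\tilde\Omega(\min\{n,(sn)^{2/3}\})$.
- For $s=\lceil d^\alpha\rceil$, $n=d$ and $H=\lceil\sqrt d\rceil$, the minimax regret is at most $n^{1/2+2\alpha}$, while efficient learners suffer $n^{1-2\alpha}$. Here $\alpha$ can be arbitrarily small.

One might hope to pay the computational cost once per arm set. The next theorem rules this out.

**Theorem 3.** *Assume UP ⊄ P/poly. There is a single sequence of easy arm sets $(\mathcal A_d)$ on which both conclusions of Theorem 2 hold, even for efficient algorithms given polynomially many advice bits that depend arbitrarily on $\mathcal A_d$.*

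For constant sparsity, exhaustive search is necessary up to a constant in the exponent.

**Theorem 4.** *Assume randomized ETH. There are $c'>0$ and $s_0$ such that the following holds for each fixed $s\ge s_0$, with $n=d$. Every learner running in time $O(d^{c's})$ has, for infinitely many $d$, worst-case regret $\gtrsim(sn)^{2/3}L^{-1/3}$ on a set of $O(d)$ arms with $\mathcal C_{\min}\gtrsim1/L$ and $\mathrm{Reg}^*\lesssim s\sqrt n\,L^2$.*

Finally, no efficiently computable replacement for $H_*$ can characterize the minimax regret.

**Theorem 5.** *Assume NP ≠ RP. Among arm sets satisfying the conclusion of Proposition 1, no randomized polynomial-time algorithm distinguishes those with $\mathrm{Reg}^*\le Cs\sqrt n\log(dn)$ from those with $\mathrm{Reg}^*\ge c\,\mathsf R$.*

The proofs, given in Appendix D, have three ingredients.

**Simulation without the solution.** A parameter that encodes a solution passes every private check. A reduction can therefore answer all probes in $\mathcal I$ without knowing the solution. It gives every arm $\pm b_j$ mean zero, which goes unnoticed until the correct one has been pulled often.

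**Hiding from adaptive queries.** The reduction must also answer pulls in $\mathcal H$. Deleting their signal would be noticed too early to give the right power of $s$. We instead replace the hidden columns of $Z$, one at a time, by fresh random columns. A martingale argument in the norm $\|\cdot\|_\star$ shows that this is undetectable, although the learner knows $Z$ and chooses rows adaptively.

**Pruning.** A learner with low regret thus produces a short list containing the satisfiable block. Repeated use of such lists recovers a solution bit by bit.

## 6 Conclusion

In the data-poor regime, knowing that an arm set has minimax regret $\tilde O(s\sqrt n)$ does not improve the polynomial-time guarantee beyond PopArt's. This is a worst-case statement over easy arm sets, and particular families such as the hypercube do admit better efficient algorithms.

Two questions remain. The third term of $\mathsf R$ is a factor $\tilde O(s^{3/2})$ below the $\tilde O(\sqrt{dn})$ regret of phased elimination [16], so our bound is not tight in $s$ in the data-rich regime. It would also be useful to find broad, efficiently checkable conditions on an arm set that permit square-root regret.

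# Appendix

## A Related work

**Sparse linear bandits.** The lower bounds of [10, 12] are information-theoretic, so they concern arm sets on which every learner fails. We borrow from them the use of one coordinate to make informative arms costly. Information-directed methods [9, 20] attain the data-poor and data-rich worst-case rates together, under a condition on the optimal arms. They do not address the minimax regret of a given arm set. We know of no earlier separation between minimax and polynomial-time regret for sparse linear bandits with explicitly listed arms.

**Hardness of sparse regression.** Using a sparsity budget to force a combinatorial solution goes back at least to Natarajan [18]. The lower bounds of [8, 17, 18, 23] require a sparse output, and that of [7] limits the features observed in each round. Our learners face neither restriction, and our arm sets can be well conditioned.

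**Hardness of interactive learning.** Kane et al. [13] reduce Unique-SAT to reinforcement learning with a simulator that sets unknown rewards to zero. We use that idea for the arms $\pm b_j$. The closest bandit result is by Brukhim et al. [4]. They build a special reward class on exponentially many actions that is learnable with few queries but not efficiently. Their rewards reveal a formula, much as our public checks reveal $x$. In our setting the class must contain every bounded sparse linear function, and the learner has time to enumerate all arms. Prefix pruning is a standard technique from the study of membership-comparable sets [3, 19].

## B Proofs for the construction

### B.1 Proof of Lemma 1

Both claims are immediate for $\kappa I$. For $D$, consider the checks before normalization. A coordinate has total absolute weight at most 2 in the balance checks. For each variable of its group, it has coefficient $\pm1$ in at most two further checks. Its column norm is therefore at most $2+2w\le4w$.

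Now let $v$ be $2s$-sparse, and let $\beta$ be the largest absolute value of a check. At most $4ws$ consistency and public checks are nonzero.

Suppose block $j$ has $t$ groups with $z_{jg}\ne0$. If $t=k$, its balance checks have $\ell_1$ norm at most $t\beta$. If $t<k$, a group with $z_{jg}=0$ shows that $|z_j|/k\le\beta$. Then $|z_{jg}|\le2\beta$ for all $g$, and the $\ell_1$ norm is at most $2\sum_g|z_{jg}|\le4t\beta$.

The values $t$ sum to at most $2s$ over the blocks. The total is at most $(4ws+8s)\beta\le12ws\beta$. ∎

### B.2 Proof of Lemma 2

We use the following case of [22, Theorem 4.6.1]. Fix a set $T$ of rows and a subspace of dimension $r$. With probability at least $1-2e^{-t^2}$, every unit vector $y$ in the subspace satisfies
$$\big|\,\|Z_Ty\|_2-\sqrt{|T|}\,\big|\le C(\sqrt r+t).$$

Taking $T=[K]$, $r=p$ and $t=\sqrt d$ gives (Z1) for large $C_1$.

The vectors $Mv$ in (Z2) lie in at most $2d^s$ subspaces of dimension at most $s$. Take $T=[K_0]$ and $t^2=3s\ln d$. For large $C_1$, a union bound gives $\|Z_Ty\|_2\ge\sqrt{K_0}/2$ for all their unit vectors, which proves the first claim.

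Next take $t^2=3K_0\ln K$, and extend the union bound over the at most $K^{K_0}$ sets $T$ of size $K_0$. This gives $\|Z_Ty\|_2^2\le C'K_0L$ for all of them. Hence fewer than $K_0$ rows have $|\langle Z_i,y\rangle|>\sqrt{C'L}$, which proves the second claim for large $C_2$.

For (Z3), we have $X^{\mathsf c}_\emptyset=0$, and every other $X^{\mathsf c}_S$ is an average of $B$ independent signs. Khintchine's inequality gives $\mathbb E|X_S^{\mathsf c}|^{2L}\le(2L/B)^L$. Also $\sum_SK^{-|S|}=(1+1/K)^K\le e$. By Markov's inequality,
$$\mathbb P\big(\|X^{\mathsf c}\|_\star>2\sqrt{2L/B}\big)\le e\,4^{-L}\le e/d^2.$$
There are at most $d$ cells, and $2\sqrt{2L/B}\le1/(100s)$.

The total failure probability tends to zero as $d$ grows. ∎

## C Proof of Theorem 1

Fix one half of the arm set, and let $V$ be its largest advantage. The half is closed under $a\mapsto-a$. Hence $V\in[0,1]$, and each of its arms is within $2V$ of its best arm.

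**Lemma 3.** *Let $v,\hat v$ be $s$-sparse, with $Mv$ and $M\hat v$ both within $\zeta=\varepsilon/(50ws)$ of $y$ in $\ell_\infty$.*

*(i) Every probe $a$ of $M$ has $|\langle a,\hat v-v\rangle|\le\varepsilon/4$.*

*(ii) If $V\le8\varepsilon$, at most $4K_0$ probes have $|\langle a,\hat v\rangle|\ge3\varepsilon/4$.*

*(iii) If $M=D$, then $|J(y)|\le s+4$, and $J(y)$ contains every $j$ with $|z_j|\ge\varepsilon$.*

*Proof.* (i) By Lemma 1, $|\langle a,\hat v-v\rangle|\le\frac12\|M(\hat v-v)\|_1\le12ws\zeta\le\varepsilon/4$.

(ii) The first part of (Z2) gives $\|Mv\|_2\le4V\le32\varepsilon$. By (i), a listed probe with index $i>K_0$ has $|\langle Z_i,Mv\rangle|\ge\varepsilon/\lambda>\|Mv\|_2/(40\lambda)$. There are fewer than $K_0$ such indices. Counting the indices $i\le K_0$ and both signs gives the bound.

(iii) A block listed by the first rule has a nonzero private check, so it meets the support of $v$. The second rule lists at most four blocks, by unambiguity. Thus $|J(y)|\le s+4$.

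Suppose that $|z_j|\ge\varepsilon$ and the first rule does not list $j$. Its unnormalized private checks are then at most $\gamma=8w\zeta\le\varepsilon/(6k)$ in absolute value. The balance checks show that every $z_{jg}$ has the sign of $z_j$ and satisfies $|z_{jg}|\ge5\gamma$.

Each of the $k=s-1$ groups therefore contains a nonzero coordinate, and $v$ has at most one further nonzero coordinate. Choose a layer $i$ that avoids this extra coordinate. In layer $i$, each group $g$ of block $j$ has exactly one nonzero coordinate, say in cell $(j,g,\sigma^g)$, and all other blocks vanish.

In this layer $z^u_{jg}=\sigma^g_uz_{jg}$. If two consecutive groups disagreed on $u$, their consistency check would have absolute value at least $10\gamma$, which is impossible. So the rows $\sigma^g$ form a solution of $\Psi_j$. Let $x$ be its public part.

The public entry of $Dv$ for $u$ in layer $i$ has sign $x_u\,\mathrm{sign}(z_j)$ and absolute value at least $5\gamma/(4w)=10\zeta$. The corresponding entry of $y$ has the same sign. Hence $x=\pm x^{(i)}$, and the second rule lists $j$. ∎

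**Regret within one half.** By (Z1), the covariates in step 1 have second moment at least $\lambda^2I/16$, and $\lambda^{-2}\lesssim\ell$. Apply Fact 1, Gaussian tails and a union bound over at most $n$ phases. With probability $1-O(1/n)$, every completed step 1 has accuracy $\zeta$ and every completed step 3 has accuracy $\varepsilon$. We work on this event. Off it, the algorithm may act arbitrarily.

By Lemma 3, the shortlist contains every arm with advantage at least $\varepsilon$. We claim that every phase starts with $V\le8\varepsilon$. This holds in the first phase. If a phase does not commit, then either $V<\varepsilon$, or the best arm was listed and estimated below $3\varepsilon$. In both cases $V<4\varepsilon$, which proves the claim for the next phase.

Every shortlist therefore has $O(s\ell)$ arms, and a phase lasts at most $G^2/\varepsilon^2$ rounds, where $G\asymp ws\ell$. During the first $t$ rounds, the phases contribute regret at most
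$$\sum_{\varepsilon}16\varepsilon\min\{t,G^2/\varepsilon^2\}\le64G\sqrt t.$$

If the algorithm commits, then $V\ge2\varepsilon$, so the best arm is listed. Run UCB with confidence radius $\sqrt{C\ell/T}$ for an arm pulled $T$ times. Summing these radii over $O(s\ell)$ arms bounds its regret by $O(\ell\sqrt{st})$, for all $t\le n$, with probability $1-O(1/n)$.

In total, the regret within the half is at most $G'\sqrt t$ for all $t\le n$, where $G'\asymp ws\ell$.

**Combining the halves.** Run one copy of Algorithm 1 on each half. A copy that has made $t$ pulls with average reward $\bar r$ has index $\bar r+2G'/\sqrt t$, or $+\infty$ if $t=0$. In each round, advance the copy with the larger index.

With probability $1-O(1/n)$, both regret bounds hold and both average noises are at most $G'/\sqrt t$ in absolute value, for all $t\le n$. The index of a half with best mean $r^*$ then lies in $[r^*,r^*+3G'/\sqrt t]$.

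Suppose the best mean of the worse half is lower by $\delta$. After $t\ge1$ pulls, that half is advanced only if $\delta\le3G'/\sqrt t$. Choosing it therefore costs at most $2+3G'\sqrt n$ in total. Adding the two internal regrets, and $O(1)$ for the failure event, proves (i).

**Experimental design.** Let $\varepsilon=Cws\ell/\sqrt n$. If $\varepsilon\ge1$, predict zero. Otherwise run step 1 once on each half, and compute each $\hat v$ and the set $J(y)$.

By Lemma 3, $\hat v$ predicts every probe advantage within $\varepsilon/4$, and zero predicts every $\pm b_j$ with $j\notin J(y)$ within $\varepsilon$. Measure the at most $s+4$ listed blocks directly. Measure $\theta_d$ by averaging a pair $(\pm a,1)$ in $\mathcal H$. Each measurement takes $O(\ell/\varepsilon^2)$ queries. For large $C$ the total is at most $n$, which proves (ii). ∎

## D Proof of the lower bounds

### D.1 Hiding one column

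**Lemma 4.** *Let $Z$ be good and let $\mathsf c$ be a cell. Consider a finite adaptive experiment with hidden $\xi\in\{\pm1\}^K$ and observations*
$$r_t=f_t+\rho_t\xi_{i_t}+\eta_t,$$
*where $(f_t,\rho_t,i_t)$ is determined by the past and by internal randomness. If $\sum_t\rho_t^2\le1/(20L)$ on every path, then the laws of the transcript under $\xi\sim\nu_{\mathsf c}$ and $\xi\sim\nu$ are within $1/(100s)$ in total variation.*

*Proof.* Condition on the internal randomness. Let $\mathbb E_0$ refer to the experiment without the term $\rho_t\xi_{i_t}$, in which $g_t=r_t-f_t$ is conditionally standard normal. The likelihood ratio of $\xi$ against this experiment satisfies $\Lambda_0=1$ and
$$\Lambda_t(\xi)=\Lambda_{t-1}(\xi)\,(1+U_t+W_t\xi_{i_t}),$$
where
$$U_t=e^{-\rho_t^2/2}\cosh(\rho_tg_t)-1,\qquad W_t=e^{-\rho_t^2/2}\sinh(\rho_tg_t).$$
Given the past, $U_t$ and $W_t$ have mean zero, and $U_t^2+W_t^2$ has mean $e^{\rho_t^2}-1\le2\rho_t^2$.

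Put $X_S(t)=\int\chi_S\Lambda_t\,d(\nu_{\mathsf c}-\nu)$. Then $X(0)=X^{\mathsf c}$ and
$$X_S(t)-X_S(t-1)=U_tX_S(t-1)+W_tX_{S\triangle\{i_t\}}(t-1).$$
The shift $S\mapsto S\triangle\{i\}$ changes each weight $K^{-|S|}$ by a factor of at most $K$. Its operator norm in $\|\cdot\|_\star$ is thus at most $K^{1/(2L)}\le2$, since $K\le d^2$. The increment therefore has conditional mean zero and squared norm at most $5(U_t^2+W_t^2)\|X(t-1)\|_\star^2$.

For $r\ge2$, a fixed $x$ and a mean-zero random vector $Y$, we have $\mathbb E\|x+Y\|_r^2\le\|x\|_r^2+(r-1)\mathbb E\|Y\|_r^2$ [6, Lemma 2.4]. The norm $\|\cdot\|_\star$ is an $\ell_{2L}$ norm after rescaling coordinates. Hence
$$\mathbb E_0\big[\|X(t)\|_\star^2\mid\text{past}\big]\le(1+20L\rho_t^2)\,\|X(t-1)\|_\star^2.$$

It follows that $\|X(t)\|_\star^2\exp(-20L\sum_{t'\le t}\rho_{t'}^2)$ is a supermartingale. At the final time $T$ this gives $\mathbb E_0\|X(T)\|_\star^2\le e\|X^{\mathsf c}\|_\star^2$.

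The total variation distance equals $\frac12\mathbb E_0|X_\emptyset(T)|$. Since $|X_\emptyset|\le\|X\|_\star$, property (Z3) bounds it by $\sqrt e/(200s)\le1/(100s)$. ∎

### D.2 The simulator

Fix an integer $\tau\ge1$ and let $\Delta=1/(10\sqrt\tau)$. Suppose that $\Psi_{j^*}$ accepts $x$, and fix a solution extending $x$. It selects one cell $\mathsf c_g$ in each group of block $j^*$. Choose $I_g\in\mathsf c_g$ independently and uniformly, and define the *planted parameter*
$$\theta=(v,-\tfrac12),\qquad v=\frac\Delta k\sum_{g=1}^ke_{I_g}.$$
It is $s$-sparse and has $\|\theta\|_1\le1$.

All private checks vanish, and the public entries of $Dv$ equal $\Delta x_u/(4wk)$. Thus $Dv=y(x)$ can be computed from $x$ alone. The mean rewards are as follows.

| Arm | Mean reward |
|---|---|
| $\pm b_j$ | $\pm\Delta$ if $j=j^*$, and $0$ otherwise |
| probes in $\mathcal I$ | $\pm\frac12\lambda_i\langle Z_i,y(x)\rangle$ |
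| arms in $\mathcal H$ | $-\frac12\pm\frac{\lambda_i\kappa\Delta}{2k}\sum_gZ_{i,I_g}$ |

Every probe has advantage at most $\|v\|_1/2=\Delta/2$. So $b_{j^*}$ is optimal, every other arm has gap at least $\Delta/2$, and every arm in $\mathcal H$ has gap at least $1/2$.

The **simulator** receives $\Psi,Z,x,\tau$ and draws independent $\xi^1,\dots,\xi^k\sim\nu$. It runs the learner on $\mathcal A(\Psi,Z)$ with the means in the table, subject to two changes: every $\pm b_j$ has mean zero, and $\xi^g_i$ replaces $Z_{i,I_g}$. It lists the blocks $j$ for which $\pm b_j$ were pulled at least $\tau$ times in total.

The simulator uses neither $j^*$ nor the solution, and it has polynomial overhead. A run of $T$ rounds lists at most $T/\tau$ blocks.

**Lemma 5.** *Let $Z$ be good and $N\le c_0\tau(sH/L)^2$, for a small absolute constant $c_0$. Suppose that, under each planted parameter, with probability at least $0.8$ the learner pulls $b_{j^*}$ at least $\tau$ times and makes at most $N$ pulls in $\mathcal H$. Then the simulator lists $j^*$ with probability at least $0.7$.*

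*Proof.* For the analysis, stop the learner just before it would exceed $N$ pulls in $\mathcal H$, or just after its $\tau$-th pull of $\pm b_{j^*}$. Let $F$ be the event that it stops for the second reason. Under the planted parameter, $\mathbb P(F)\ge0.8$.

First set the means of $\pm b_{j^*}$ to zero. For each choice of $(I_g)$, the KL divergence between the stopped transcripts is at most $\tau\Delta^2/2=1/200$. By Pinsker's inequality, $\mathbb P(F)$ changes by at most $0.05$.

Next replace the column $Z_{\cdot,I_g}\sim\nu_{\mathsf c_g}$ by $\xi^g\sim\nu$, for $g=1,\dots,k$ in turn. Conditionally on the other $k-1$ hidden columns, each replacement is an experiment as in Lemma 4. We have $\rho_t=0$ outside $\mathcal H$ and $|\rho_t|\le\kappa\Delta/(2k)\le\kappa\Delta/s$ inside it. Since $\kappa^2\lesssim L/H^2$,
$$\sum_t\rho_t^2\le\frac{N\kappa^2}{100\tau s^2}\lesssim\frac{c_0}L.$$
Lemma 4 applies for small $c_0$, so the $k$ replacements cost at most $0.01$ together.

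Finite precision costs another $0.01$. In the simulation, $F$ therefore has probability at least $0.73$, and $F$ implies that $j^*$ is listed. ∎

Define
$$R_q=\min\{n,(sHn/L)^{2/3},\sqrt{qn}\},\qquad E_q=\min\{1,sH/(L\sqrt n),\sqrt{q/n}\}.$$
For $w=3$ we have $q\asymp d/(s^3L)$, so $R_q\asymp\mathsf R$ and $E_q\asymp\mathsf E$.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. Let $Z$ be good, let $R_q\ge12\sqrt n$, and let $\Psi_{j^*}$ accept $x$. Suppose that one of the following holds on $\mathcal A(\Psi,Z)$ for all $s$-sparse $\theta$ with $\|\theta\|_1\le1$:*

*(i) a given learner has $\mathbb E\,\mathrm{Reg}(n)\le cR_q$;*

*(ii) a given design procedure has error at most $cE_q$ with probability at least $0.8$.*

*Then, for a choice of $\tau$ depending only on $d,s,n,H,q$, the simulator lists $j^*$ with probability at least $0.7$. Its list always has at most $q/64$ entries.*

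*Proof.* (i) Take $\tau=\lceil64(n/R_q)^2\rceil$ and $N=20cR_q$. Then $\Delta\ge R_q/(81n)$, $\tau\le n/2$ and $n/\tau\le q/64$.

The expected number of pulls in $\mathcal H$ is at most $2cR_q$, so it exceeds $N$ with probability at most $0.1$. The expected number of suboptimal pulls is at most $2cR_q/\Delta\le162cn$. For small $c$, it exceeds $n/2$ with probability at most $0.1$.

Finally, $\tau(sH/L)^2\ge64(sHn/L)^2/R_q^2\ge64R_q$. So Lemma 5 applies when $20c\le64c_0$.

(ii) Take $\tau=\lceil C/E_q^2\rceil$ with $C=\max\{128,1/c_0\}$, and $N=n$. Then $N\le c_0\tau(sH/L)^2$. For small $c$ we also have $cE_q<\Delta/4$.

Turn the procedure into a learner by appending $\tau$ pulls of the arm with the largest prediction. When the error is below $\Delta/4$, that arm is $b_{j^*}$. Lemma 5 applies, and the list has at most $1+n/\tau\le1+q/128\le q/64$ entries. ∎

In all the applications below, $q$ and $R_q/\sqrt n$ tend to infinity, so the conditions on them hold for large $d$.

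### D.3 Pruning

A *pruner* for a binary string $\omega$ is a randomized procedure with the following behavior. It receives a set $P$ of at most $q/8$ strings of equal length and returns at most $q/32$ of them. If $P$ contains a prefix of $\omega$, that prefix is returned with probability at least $2/3$.

**Lemma 6.** *If $\omega$ has length $r$, then $O(r\log(2r))$ calls to a pruner produce at most $q/16$ strings that include $\omega$ with probability at least $2/3$.*

*Proof.* Start from the empty string. At each of $r$ stages, extend every current string by both symbols, call the pruner $O(\log(2r))$ times, and keep the strings returned by more than half of the calls. At most $q/16$ strings survive, so the next input has size at most $q/8$. By Hoeffding's inequality, each stage loses the correct prefix with probability at most $1/(3r)$. ∎

### D.4 Proof of Theorem 2

Suppose that (i) or (ii) fails for some efficient algorithm and a sufficiently small $c$. For all large $d$, that algorithm meets the corresponding hypothesis of Proposition 2 on every easy arm set.

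Let $\phi$ be a 3-CNF with $m$ clauses and exactly one solution $\omega$. By uniqueness, every variable occurs in a clause. Choose a large $d=\mathrm{poly}(m)$ with $s(d)>2m+1$, and take $w=3$.

We build a pruner for $\omega$. Given $P=\{P_1,P_2,\dots\}$, obtain $\Psi_j$ from the clause tables of $\phi$ by deleting the rows that contradict the prefix $P_j$. For $j>|P|$, delete all rows. There are no public variables. System $j$ is satisfiable exactly when $P_j$ is a prefix of $\omega$, so the family is unambiguous.

Draw $Z$, run the simulator, and return the strings of the listed blocks. With probability at least $0.99$ the matrix $Z$ is good, and then the arm set is easy by Proposition 1 and Theorem 1. By Proposition 2, the correct prefix is returned with probability at least $0.99\cdot0.7>2/3$.

Apply Lemma 6 and test the final candidates against $\phi$. This finds $\omega$ in randomized polynomial time and never accepts an unsatisfiable formula. By the Valiant–Vazirani theorem [21], such an algorithm implies NP = RP. ∎

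### D.5 Proof of Theorem 3

Take a language $\mathcal L\in\mathrm{UP}\setminus\mathrm{P/poly}$. Let $\mathsf V$ be a verifier that accepts at most one witness per input, with witnesses of length $r=\mathrm{poly}(m)$ for inputs of length $m$. Identify bits with signs, and $[q]$ with $\mathbb F_2^{\log_2q}$.

Let $\Psi_j$ be the gate-by-gate 3-CNF encoding of
$$\mathsf V(x_0,\omega)=1\quad\text{and}\quad h\omega=j.$$
Its public variables are the input $x_0$ and the matrix $h\in\mathbb F_2^{\log_2q\times r}$. We add trivial constraints if needed, so that each public variable occurs. The family is unambiguous because $x_0$ has at most one witness.

Each system has $O(m^aL)$ constraints for a constant $a\ge1$. Choosing $m=\lfloor d^{\alpha/(2a)}\rfloor$ makes this fewer than $k/2$ for large $d$. Every large $m$ arises in this way from some $d=\mathrm{poly}(m)$. Fix a good $Z$ for each large $d$, and let $\mathcal A_d=\mathcal A(\Psi,Z)$. These arm sets are easy and do not depend on $x_0$.

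Suppose an efficient algorithm with advice violates the theorem. Let $x_0\in\mathcal L$ have witness $\omega$. We build a pruner for $\omega$.

Given a set $P$ of strings of length $t$, choose the first $t$ columns of $h$ uniformly and set the others to zero. Then $h\omega$ depends only on the length-$t$ prefix of $\omega$. The expected number of pairs in $P$ with equal hashes is at most $|P|^2/(2q)\le q/128$. Make up to ten draws to obtain an $h$ with at most $q/64$ such pairs. This fails with probability at most $2^{-10}$, in which case we return nothing.

Run the simulator with $x=(x_0,h)$, and return the strings whose hash is listed. A hash value shared by $b$ strings accounts for $\binom b2\ge b-1$ pairs. So at most $q/64+q/64$ strings are returned. Since $\Psi_{h\omega}$ accepts $x$, the correct prefix is returned with probability at least $0.7-2^{-10}>2/3$.

Lemma 6, followed by verification of the candidates, now decides $\mathcal L$ in randomized polynomial time. The advice consists of $Z$ and the algorithm's own advice. Randomness can be absorbed into advice [2], so $\mathcal L\in\mathrm{P/poly}$, a contradiction. ∎

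### D.6 Proof of Theorem 4

Randomized ETH implies an exponential lower bound for 3-CNFs with at most one solution [5]. For each $\epsilon>0$, the sparsification lemma [11] writes a 3-CNF on $r$ variables as a disjunction of at most $2^{\epsilon r}$ 3-CNFs on the same variables, each with $O_\epsilon(r)$ clauses, in time $2^{\epsilon r}\mathrm{poly}(r)$. Each of these has at most one solution if the original does. Hence there is $\delta_0>0$ such that no randomized algorithm solves all uniquely satisfiable 3-CNFs with $m$ clauses in time $O(2^{\delta_0m})$.

Given such a formula and a fixed $s\ge12$, merge its clauses into $\lfloor s/3\rfloor<k/2$ constraints. Each has at most $w=3\lceil m/\lfloor s/3\rfloor\rceil$ variables. Take $d=n=4^w$ and $H=4/\lambda$. Then $q\asymp\sqrt d/(s^3L)$, so $R_q\asymp(sn)^{2/3}L^{-1/3}$ for large $m$.

Use the pruner of Section D.4 with these tables. When $Z$ is good, its arm sets have the properties stated in the theorem, by Proposition 1, Theorem 1 and $w\le L$. A learner violating the theorem would therefore find the solution in time
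$$d^{O(c's+1)}=O\big(2^{C(c'+1/s)m}\big).$$
This is a contradiction once $c'$ is small and $s$ is large. ∎

### D.7 Proof of Theorem 5

Given any 3-CNF $\phi$, choose $d$ as in Section D.4. Take $\Psi_1=\dots=\Psi_q=\phi$ with no public variables, and draw $Z$. With probability at least $0.99$ it is good, and Proposition 1 applies.

If $\phi$ is unsatisfiable, the family is unambiguous. Theorem 1 then gives $\mathrm{Reg}^*\le Cs\sqrt n\log(dn)$.

If $\phi$ is satisfiable, suppose that $\mathrm{Reg}^*<cR_q$. Some learner, not necessarily efficient, then satisfies Proposition 2(i) for every choice of $j^*$. The simulator does not depend on $j^*$, so its list has expected size at least $0.7q$. This contradicts the bound $q/64$. Hence $\mathrm{Reg}^*\ge cR_q\gtrsim\mathsf R$.

A distinguisher would therefore place 3-SAT in BPP, which implies NP = RP [14]. ∎
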